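\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\dx}{\,\mathrm dx}
\newcommand{\dy}{\,\mathrm dy}
\newcommand{\Rave}{R^{\mathrm{ave}}_N}
\newcommand{\RW}{R^{\mathrm{ave}}_{W,N}}
\newcommand{\Reff}{R_{\mathrm{eff}}}

\begin{document}

\title{Average Effective Resistance of Graphs Sampled from Graphons
Bounded Away from Zero: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vizuete, Garin and Frasca showed that the average effective resistance of a
large graph sampled from a graphon can be estimated from the degree function,
if the graphon is piecewise Lipschitz and bounded away from zero. This paper
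gives a short proof of their theorem, with the size condition as they later
corrected it. The proof uses Kirchhoff's law at two vertices and scalar tail
bounds, and it involves no eigenvalues. It applies to every measurable graphon
bounded away from zero and gives a smaller explicit bound: on $N$ vertices, the
relative error is $O((\log(N)/N)^{1/2})$ instead of $O((\log(N)/N)^{1/4})$. We
also recover their corrected bound on the Laplacian eigenvalues, for piecewise
Lipschitz graphons with non-decreasing degree function.
\end{abstract}

\section{Introduction}

Large networks are often known only through a statistical model, and one would
like to read their properties directly from that model. For dense networks the
standard model is a graphon \cite{lovasz}, a function that prescribes the
probability of each link. One property of interest is the average effective
resistance, a normalized form of the Kirchhoff index, which measures how well
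connected the network is.

Vizuete, Garin and Frasca \cite{vgf} proved that, for a piecewise Lipschitz
graphon bounded away from zero, the average effective resistance of a sampled
graph on $N$ vertices is close to $N^{-1}\int_0^1\dx/d(x)$, where $d$ is the
degree function. A later note \cite{corr} corrects the conditions on $N$ and
improves the constants. Their proof writes the resistance as a sum of inverse
Laplacian eigenvalues. It compares eigenvalues with degrees by the
Wielandt--Hoffman theorem and cut-norm inequalities, controls the spectral gap
by matrix concentration \cite{cr}, and passes to the graphon by the sampling
theorems of \cite{avella}.

Degrees are known to govern resistances in other settings too. Von Luxburg,
Radl and Hein \cite[Proposition~5]{lrh} showed that the resistance between two
vertices is close to the sum of their inverse degrees, with an error that
depends on the spectral gap. That route needs a spectral representation of the
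resistance and a separate estimate of the gap. For Erd\H{o}s--R\'enyi graphs,
finer results were obtained for the Kirchhoff index in \cite{bc} and for
individual resistances in \cite{os}. The latter work exploits the fact that the
graph has diameter two, and both use spectral estimates for random matrices.

The purpose of this paper is to remove spectral theory from the argument. We
show in a few lines that, if every two vertices have at least $c>0$ common
neighbors, then each resistance equals the sum of two inverse degrees up to a
relative error $1/c$ (Proposition~\ref{prop:res}). The approximation is that of
\cite{lrh}, and the method is the classical comparison of a maximum with a
minimum that underlies Dobrushin's ergodicity coefficient \cite{dobrushin}; see
\cite{molitierno} for uses of such coefficients with graph Laplacians. What
remains is to count neighbors and common neighbors. This yields the main
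theorem of \cite{vgf}, as corrected in \cite{corr}, with a smaller error and
for all measurable graphons bounded away from zero (Theorem~\ref{thm:res}). For
completeness we also give a direct proof of the companion result on
eigenvalues, for piecewise Lipschitz graphons with non-decreasing degree
function (Theorem~\ref{thm:spec}).

Section~\ref{sec:prelim} fixes the notation and recalls the bounds to be
recovered. Section~\ref{sec:main} contains the results,
Section~\ref{sec:example} compares the bounds on an example, and
Section~\ref{sec:concl} concludes. The whole proof of Theorem~\ref{thm:res}
consists of Lemma~\ref{lem:deg} and Sections~\ref{sec:common}
and~\ref{sec:res}.

\section{Graphs and Graphons}\label{sec:prelim}

\subsection{Basic Notation}

A \emph{graphon} is a symmetric measurable function $W:[0,1]^2\to[0,1]$. Its
degree function is $d(x):=\int_0^1W(x,y)\dy$. We write $\eta:=\inf W$ and
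$\delta:=\inf d$, so that $\eta\le\delta\le1$.

A simple graph $G$ on $\{1,\dots,N\}$ has adjacency matrix $A_G$, degrees
$d_i$ and Laplacian $L_G:=\operatorname{diag}(d_1,\dots,d_N)-A_G$. Thus
$(L_Gx)_p=\sum_{k\sim p}(x_p-x_k)$, where the sum runs over the neighbors of
$p$. Let $e_1,\dots,e_N$ be the standard basis. If $G$ is connected,
Kirchhoff's equations $L_Gv=e_i-e_j$ determine the potential $v$ up to a
constant. The effective resistance and its average are
\[
\Reff(i,j):=v_i-v_j,\qquad \Rave:=\frac1{2N^2}\sum_{i\ne j}\Reff(i,j),
\]
with the sum taken over ordered pairs. When $\delta>0$, the estimate of $\Rave$
provided by the graphon is
\[
\RW:=\frac1N\int_0^1\frac{\dx}{d(x)}.
\]

\subsection{Sampled Graphs}

Let $X_1,\dots,X_N$ be independent and uniform on $[0,1]$. Given these
variables, the sampled graph $G_N$ joins each pair $i\ne j$ independently with
probability $W(X_i,X_j)$. In \cite{vgf} the $X_i$ are first sorted. Sorting
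only relabels the vertices and changes neither $\Rave$ nor the spectrum, so we
omit it and keep the independence.

Throughout the paper, $0<\nu<e^{-1}$, $N\ge20$, and
\[
\ell:=\log(2N/\nu),\qquad t:=\sqrt{\ell/N}.
\]
Notice that $\ell>\log(40e)>4$.

We use two textbook tail bounds. Let $Y$ be the average of $n$ independent
variables with values in an interval of length at most $r$, and let $Z$ be a
sum of independent Bernoulli variables with $\mathbb EZ=m$. For $r,s>0$ and
$0<\varepsilon<1$, the inequalities of Hoeffding \cite{hoeffding} and Chernoff
\cite[Theorem~2.1]{jlr} state that
\begin{align}
\Pr[\,|Y-\mathbb EY|\ge rs\,]&\le2e^{-2ns^2},\label{eq:hoeffding}\\
\Pr[\,Z\le(1-\varepsilon)m\,]&\le e^{-\varepsilon^2m/2}.\label{eq:chernoff}
\end{align}
The first lemma rests on the standard fact that the degrees of $G_N$ are
conditionally binomial (see, e.g., \cite{dds}). Put $\rho_i:=d_i/(N-1)$.

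\begin{lemma}\label{lem:deg}
For any graphon, with probability at least $1-\nu$,
\[
|\rho_i-d(X_i)|\le 3t/4\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Given $X_i$, the presence of the edge $ik$ depends only on $X_k$ and on the
coin toss for that edge. Hence $\rho_i$ is an average of $N-1$ independent
Bernoulli variables with mean $d(X_i)$. By \eqref{eq:hoeffding}, the bound
fails at $i$ with probability at most
$2e^{-9(N-1)t^2/8}\le2e^{-\ell}=\nu/N$. Now sum over $i$.
\end{proof}

\subsection{Known Bounds for Piecewise Lipschitz Graphons}\label{sec:known}

The two bounds recalled here serve only for comparison.

\begin{definition}
A graphon is \emph{piecewise Lipschitz} with constants $L$ and $K$ if there are
points $0=\alpha_0<\dots<\alpha_{K+1}=1$ such that
$|W(x,y)-W(x',y')|\le L(|x-x'|+|y-y'|)$ within each product of two of the
intervals $I_k:=[\alpha_{k-1},\alpha_k)$.
\end{definition}

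Let $\|T_W\|$ be the norm of the integral operator on $L^2[0,1]$ with kernel
$W$, and set
\[
b_N:=\frac1N+\sqrt{\frac{8\log(N/\nu)}{N+1}},\qquad
\vartheta:=2\sqrt{(L^2-K^2)b_N^2+Kb_N}.
\]
Two further quantities come in an original and an improved version:
\[
(\gamma,\varphi):=\Big(\frac t{\sqrt\eta},\ 2t+\frac t{\sqrt\eta}\Big)
\ \text{ in \cite{vgf}},\qquad
(\gamma,\varphi):=(t,3t)\ \text{ in \cite{corr}}.
\]
In both versions $t\le\gamma<\varphi$ and $\varphi\ge3t$, which is all we shall
need. Finally, let $\lambda_1\le\dots\le\lambda_N$ be the Laplacian eigenvalues
of $G_N$, and let $\mu_N$ be the step function equal to $\lambda_i/N$ on
$B_i:=((i-1)/N,i/N]$.

Theorems~1 and~2 of \cite{vgf} concern a piecewise Lipschitz graphon with
$\eta>0$ and a ``large enough'' $N$, and each holds with probability at least
$1-3\nu$. The first states that, if $W$ is non-decreasing in each variable,
\begin{equation}\label{eq:old-spec}
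\|\mu_N-d\|_2\le\varphi+\sqrt[4]{2/N}\,\sqrt{\|T_W\|+\vartheta}+\vartheta.
\end{equation}
For this bound the assumption $\eta>0$ is removed in \cite{corr}. The second
states that, under a further size condition meant to ensure $\varphi<\eta$,
\begin{equation}\label{eq:old-res}
|\Rave-\RW|\le\frac1{N(\eta-\gamma)}
\left(\frac1N+\frac{2t+\vartheta}{\delta}
+\frac{\sqrt[4]2\,\sqrt{\|T_W\|+2t+\vartheta}}{N^{1/4}(\eta-\varphi)}\right).
\end{equation}

We need only two parts of the definition of ``large enough''. One is
$Ne^{-N/5}<\nu<e^{-1}$. It forces $N\ge20$, so our standing assumptions lose
nothing. The other, in the form corrected in \cite{corr}, is
$2b_N<\min_k(\alpha_k-\alpha_{k-1})$. It gives $Kb_N\le1/2$, and therefore
\begin{equation}\label{eq:theta}
\vartheta^2=4L^2b_N^2+4Kb_N(1-Kb_N)\ge4L^2b_N^2+2Kb_N.
\end{equation}

\begin{remark}[The size condition]\label{rem:size}
The condition printed in \cite{vgf} for \eqref{eq:old-res} is
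$t^2<\eta^2/(1+2\eta)$. This is a misprint. For $W\equiv1$, $K=L=0$, $N=50$ and
$\nu=0.1$, all the printed hypotheses hold and the right-hand side of
\eqref{eq:old-res} is negative. The note \cite{corr} replaces the condition by
$t<\eta^2/(1+2\eta)$ for the original constants, and by $t<\eta/3$ for the
improved ones. Each gives $\varphi<\eta$. We shall obtain \eqref{eq:old-res},
in both versions, whenever $\varphi<\eta$, that is, whenever its denominators
are positive.
\end{remark}

\section{Main results}\label{sec:main}

We treat in turn the eigenvalues (Section~\ref{sec:spec}), common neighbors
(Section~\ref{sec:common}), the average effective resistance
(Section~\ref{sec:res}) and deterministic sampling (Section~\ref{sec:det}).
Sections~\ref{sec:common} and~\ref{sec:res} do not depend on
Section~\ref{sec:spec}.

\subsection{Distribution of eigenvalues}\label{sec:spec}

As in \cite{vgf}, we use the Wielandt--Hoffman theorem \cite{hj}: if $P$ and
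$Q$ are real symmetric matrices with eigenvalues listed in non-decreasing
order, then $\sum_i(\lambda_i(P)-\lambda_i(Q))^2\le\sum_{i,j}(P_{ij}-Q_{ij})^2$.
The treatment of the points $\alpha_k$ follows the idea of \cite{avella}.
Lemma~\ref{lem:deg} takes the place of matrix concentration.

\begin{theorem}\label{thm:spec}
Let $W$ be piecewise Lipschitz with non-decreasing degree function, and let
$0<\nu<e^{-1}$ and $N\ge20$. With probability at least $1-2\nu$,
\[
\|\mu_N-d\|_2\le2t+\sqrt{L^2b_N^2+2Kb_N}.
\]
\end{theorem}

By \eqref{eq:theta} and $\varphi\ge3t$, this implies \eqref{eq:old-spec} for
every $N$ that is large enough in the sense of \cite{corr}.

\begin{proof}
Write $d_{(i)}$ and $X_{(i)}$ for the sorted degrees and the sorted latent
variables. Let $f$ and $g$ be the step functions equal on $B_i$ to $d_{(i)}/N$
and to $d(X_{(i)})$, respectively.

The Laplacian and the diagonal matrix of degrees differ by at most $1$ in each
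entry. Hence $\sum_i(\lambda_i-d_{(i)})^2\le N^2$, that is,
$\|\mu_N-f\|_2\le N^{-1/2}\le t$.

On the event of Lemma~\ref{lem:deg} we have $|d_i/N-d(X_i)|\le3t/4+1/N\le t$
for all $i$. Sorting two lists does not increase their largest entrywise
difference, and $d$ is non-decreasing, so $\|f-g\|_2\le t$.

If $|X_{(i)}-i/N|>t$, then at one of the points $z=i/N\pm t$, lying in $[0,1]$,
the fraction of the $X_k$ in $[0,z]$ differs from $z$ by at least $t$. By
\eqref{eq:hoeffding}, this happens for some $i$ with probability at most
$4Ne^{-2\ell}\le\nu$. Otherwise $|X_{(i)}-x|\le t+1/N\le b_N$ for all $i$ and
all $x\in B_i$, because $t^2\le4\log(N/\nu)/(N+1)$. Since $d$ is $L$-Lipschitz
on each $I_k$, we get $|g(x)-d(x)|\le Lb_N$ for almost every $x$ at distance
more than $b_N$ from $\alpha_1,\dots,\alpha_K$. The remaining points have
measure at most $2Kb_N$, and there $|g-d|\le1$. Thus
$\|g-d\|_2^2\le L^2b_N^2+2Kb_N$, and the triangle inequality finishes the proof.
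\end{proof}

\subsection{Common neighbors}\label{sec:common}

When a unit current enters at $i$ and leaves at $j$, a natural guess for the
potential is $1/d_i$ at $i$, $-1/d_j$ at $j$ and zero elsewhere. We bound the
error of this guess by looking at the vertices where it is largest and
smallest.

\begin{proposition}\label{prop:res}
Let $G$ be a simple graph in which every two distinct vertices have at least
$c>0$ common neighbors. Then $G$ is connected and, for all $i\ne j$,
\[
\left|\Reff(i,j)-\frac1{d_i}-\frac1{d_j}\right|
\le\frac1c\left(\frac1{d_i}+\frac1{d_j}\right).
\]
\end{proposition}

\begin{proof}
Any two vertices are joined through a common neighbor, so $G$ is connected. Let
$L_Gv=e_i-e_j$ and put $x:=v-e_i/d_i+e_j/d_j$. Since $L_Ge_k=d_ke_k-A_Ge_k$,
\[
x_i-x_j=\Reff(i,j)-\frac1{d_i}-\frac1{d_j},\qquad
L_Gx=\frac{A_Ge_i}{d_i}-\frac{A_Ge_j}{d_j}.
\]
In particular, every entry of $L_Gx$ lies in $[-1/d_j,1/d_i]$. Choose distinct
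vertices $p$ and $q$ with $x_p=\max_kx_k$ and $x_q=\min_kx_k$. Then
\[
\frac1{d_i}+\frac1{d_j}\ge(L_Gx)_p-(L_Gx)_q
=\sum_{k\sim p}(x_p-x_k)+\sum_{k\sim q}(x_k-x_q)\ge c\,(x_p-x_q),
\]
because all summands are non-negative and each common neighbor of $p$ and $q$
contributes $x_p-x_q$ in total. Finally, $|x_i-x_j|\le x_p-x_q$.
\end{proof}

For graphons bounded away from zero, $c$ can be taken of order $N$.

\begin{lemma}\label{lem:common}
If $t<\eta/3$, then with probability at least $1-\nu/2$ every two distinct
vertices of $G_N$ have at least $N\eta^2/5$ common neighbors.
\end{lemma}

\begin{proof}
The hypothesis says that $N\eta^2>9\ell$. Given $X_1,\dots,X_N$, the number of
common neighbors of a fixed pair is a sum of $N-2$ independent Bernoulli
variables, and its mean is $m\ge(N-2)\eta^2\ge0.9N\eta^2>8\ell$. By
\eqref{eq:chernoff} with $\varepsilon=3/4$, it exceeds $m/4\ge N\eta^2/5$
except with probability at most $e^{-9m/32}\le e^{-2\ell}=\nu^2/(4N^2)$. Now
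sum over the pairs.
\end{proof}

\subsection{Average effective resistance}\label{sec:res}

\begin{theorem}\label{thm:res}
Let $W$ be any graphon with $\eta>0$, and let $0<\nu<e^{-1}$ and $N\ge20$
satisfy $t=\sqrt{\log(2N/\nu)/N}<\eta/3$. With probability at least $1-2\nu$,
the graph $G_N$ is connected and
\begin{equation}\label{eq:new-res}
|\Rave-\RW|\le\frac{2t}{N\eta\delta}.
\end{equation}
\end{theorem}

\begin{proof}
We pass from $N\Rave$ to $N\RW$ through the two averages
\[
S:=\frac1N\sum_{i=1}^N\frac1{\rho_i},\qquad
S':=\frac1N\sum_{i=1}^N\frac1{d(X_i)}.
\]
The variables $1/d(X_i)$ are independent with mean $N\RW$. They lie in
$[1,1/\delta]$, an interval of length
$\delta(1-\delta)/\delta^2\le1/(4\delta^2)$. So \eqref{eq:hoeffding} gives
\begin{equation}\label{eq:step1}
|S'-N\RW|\le\frac t{4\delta^2}
\end{equation}
except with probability at most $2e^{-2\ell}\le\nu/2$. From now on assume
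\eqref{eq:step1} and the conclusions of Lemmas~\ref{lem:deg}
and~\ref{lem:common}. Together they have probability at least $1-2\nu$.

By Lemma~\ref{lem:deg}, $\rho_i\ge\delta-3t/4\ge3\delta/4$ for all $i$. Hence
$S\le4/(3\delta)$ and
\begin{equation}\label{eq:step2}
|S-S'|\le\max_i\frac{|\rho_i-d(X_i)|}{\rho_i\,d(X_i)}\le\frac t{\delta^2}.
\end{equation}

By Lemma~\ref{lem:common}, Proposition~\ref{prop:res} applies with
$c=N\eta^2/5=(\ell/5)(\eta/t)^2$. Since $\ell>4$ and $\eta/t>3$, we have
$c\ge2\eta/t$. Sum the inequality of the proposition over $i\ne j$ and divide
by $2N$. As $\sum_{i\ne j}(1/d_i+1/d_j)=2NS$, the result is
\begin{equation}\label{eq:step3}
|N\Rave-S|\le\frac Sc\le\frac{2t}{3\eta\delta}.
\end{equation}
Adding \eqref{eq:step1}--\eqref{eq:step3} proves \eqref{eq:new-res}, because
$\eta\le\delta$ and $\frac14+1+\frac23<2$.
\end{proof}

\begin{remark}[Theorem~\ref{thm:res} implies \eqref{eq:old-res}]
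If $\varphi<\eta$, then $t\le\varphi/3<\eta/3$, so the theorem applies. The
three terms of \eqref{eq:old-res} are then positive, and the middle one alone
is
\[
\frac{2t+\vartheta}{N(\eta-\gamma)\delta}\ge\frac{2t}{N\eta\delta}.
\]
Thus \eqref{eq:old-res} holds with the constants of either \cite{vgf} or
\cite{corr}, and with probability $1-2\nu$ in place of $1-3\nu$.
\end{remark}

\begin{remark}[Asymptotic rate]
Fix a graphon with $\eta>0$ and take $\nu=N^{-2}$. By the Borel--Cantelli
lemma, almost surely $|\Rave-\RW|=O((\log(N)/N^3)^{1/2})$. Since $\RW\ge1/N$,
the relative error is almost surely $O((\log(N)/N)^{1/2})$. The relative rates
in \cite{vgf} are $O((\log(N)/N)^{1/4})$ for piecewise Lipschitz graphons and
$O(N^{-1/4})$ for Lipschitz ones, so the exponent $1/4$ is not sharp.
\end{remark}

\subsection{Deterministic Sampling}\label{sec:det}

Section~3.4 of \cite{vgf} extends \eqref{eq:old-spec} and \eqref{eq:old-res} to
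the choice $X_i=i/N$, with $b_N:=1/N$ and probability $1-2\nu$. The same
arguments cover this variant. Let $W$ be piecewise Lipschitz, with the point
$1$ included in $I_{K+1}$, and let $K/N\le1/2$.

Put $\bar\delta_i:=N^{-1}\sum_jW(i/N,j/N)\ge\eta$, and let $\bar g$ be the step
function equal to $\bar\delta_i$ on $B_i$. For $(x,y)\in B_i\times B_j$ we have
$|W(i/N,j/N)-W(x,y)|\le2L/N$, unless $B_i$ or $B_j$ contains one of
$\alpha_1,\dots,\alpha_K$. The exceptional squares have total area at most
$2K/N$. The Cauchy--Schwarz inequality and \eqref{eq:theta} therefore give
\[
\|\bar g-d\|_1\le\|\bar g-d\|_2\le\sqrt{4L^2/N^2+2K/N}\le\vartheta.
\]
The proof of Lemma~\ref{lem:deg} shows that $|\rho_i-\mathbb E\rho_i|\le3t/4$
for all $i$, with probability at least $1-\nu$. Both $\mathbb E\rho_i$ and
$\mathbb Ed_i/N$ are within $1/N\le t/4$ of $\bar\delta_i$. On this event,
then, both $\rho_i$ and $d_i/N$ are within $t$ of $\bar\delta_i$.

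If $W$ is non-decreasing, so is the sequence $\bar\delta_i$. The proof of
Theorem~\ref{thm:spec}, with $\bar g$ in place of $g$, gives
$\|\mu_N-d\|_2\le2t+\vartheta$ on the same event, and \eqref{eq:old-spec}
follows.

For the resistance, drop monotonicity and assume $\varphi<\eta$.
Lemma~\ref{lem:common} still holds, since it was proved for fixed $X_i$. We
have $\rho_i\ge\eta-t$, so $S\le1/(\eta-t)$ and
$|S-N\RW|\le(t+\|\bar g-d\|_1)/(\delta(\eta-t))$. Together with
$|N\Rave-S|\le S/c$, this gives, with probability at least $1-2\nu$,
\[
|\Rave-\RW|\le\frac1{N(\eta-t)}
\left(\frac{t+\vartheta}\delta+\frac5{N\eta^2}\right).
\]
Since $N\eta^2>36$ and $\|T_W\|\ge\iint W\ge\eta$, we have
$5/(N\eta^2)\le(N\eta^2)^{-1/4}\le\sqrt{\|T_W\|}/(N^{1/4}\eta)$. Hence
\eqref{eq:old-res} follows term by term.

\section{Numerical example}\label{sec:example}

We evaluate the bounds for the graphon $W(x,y)=1-0.8xy$ used in \cite{vgf},
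with random sampling and $\nu=0.01$. Here $\eta=0.2$, $\delta=0.6$,
$\|T_W\|\ge\iint W=0.8$ and $N\RW=-\frac52\log(0.6)\approx1.277$. The table
lists the resulting bounds on $N|\Rave-\RW|$. Its last column counts only the
third term of \eqref{eq:old-res}, with the improved constants of \cite{corr}.

\begin{center}
\begin{tabular}{c|c|c|c}
$N$ & $t$ & bound \eqref{eq:new-res} & bound \eqref{eq:old-res}\\ \hline
$10^4$ & $0.0381$ & $<0.64$ & $>7.6$\\
$10^6$ & $0.00437$ & $<0.073$ & $>0.9$
\end{tabular}
\end{center}

\section{Conclusion and future work}\label{sec:concl}

For graphons bounded away from zero, the average effective resistance of a
sampled graph can be estimated by counting neighbors and common neighbors. One
inequality, Proposition~\ref{prop:res}, replaces the eigenvalue perturbation
and spectral gap estimates. Leaving the latent variables unsorted removes the
need for any regularity of the graphon.

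The method requires every two vertices to have many common neighbors, so it
says nothing about bipartite graphons, for instance. It would be interesting to
know whether a version of Proposition~\ref{prop:res} with longer paths treats
such cases as briefly.

\end{document}
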